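\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Knapsack Voting for Divisible Budgets with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapsack Voting asks each voter for a feasible budget and selects a feasible budget of least total $\ell_1$ distance to the ballots. Goel, Krishnaswamy, Sakshuwong and Aitamurto proved that it is strategy-proof when a fixed sum is divided among projects. Assuming divisible projects and $\ell_1$ costs, we determine all polytopes of feasible budgets to which this theorem extends. The condition is geometric: if a budget is feasible on every pair of projects, then all minimal ways of making it feasible must change the same number of dollars. When the condition holds, Knapsack Voting with an explicit tie-breaking rule is strategy-proof and welfare-maximizing for any number of voters. When it fails, no rule, even a randomized one, has both properties once there are sufficiently many voters. The condition admits precedence and ratio constraints, and some overlapping caps, which go beyond the nested floors and caps known to be safe. We also give the corresponding characterization when ballots are unrestricted.
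\end{abstract}

\section{Introduction}\label{sec:intro}
In participatory budgeting, the residents of a city vote on how public money is spent. Goel et al.~\citep{goel} proposed Knapsack Voting for this task. Its guiding idea is that a voter should face the constraints that the city faces, so that every ballot is itself a feasible budget. Their main theorem states that the rule is strategy-proof and welfare-maximizing if a voter's cost is the $\ell_1$ distance between the outcome and her ideal budget. The constraints in that theorem are a cap on each project and one equation, which fixes the total or balances spending against revenue. A city usually has more constraints than these. Which of them can be placed on the ballot without losing the theorem? We answer this question for all bounded systems of linear constraints.

\subsection{Budgets with side constraints}
Side constraints come in several forms. A district or a theme may have a spending cap. The lighting of a path may be funded to no greater extent than the path itself. Maintenance may have to receive at least a fifth of what construction receives. Systems that look alike can behave very differently.

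\begin{example}\label{ex:caps}
There are five projects. Projects $1,2,3$ lie in one district, and projects $3,4,5$ are parks. Each group has a cap:
\[
x\ge 0,\qquad x_1+x_2+x_3\le 2,\qquad x_3+x_4+x_5\le 2 .
\]
We will see that in a large electorate every welfare-maximizing rule can be manipulated. If project $1$ is withdrawn, the two caps still overlap and neither group contains the other. Yet Knapsack Voting becomes strategy-proof.
\end{example}

\subsection{Modeling assumptions: ballots and costs}\label{subsec:model}
There are $m$ projects and $n$ voters. A budget is a vector $x\in\R^m$, and $\|\cdot\|$ denotes the $\ell_1$ norm.

\begin{assumption}
Projects are divisible, and the feasible budgets form a nonempty polytope $K\subseteq\R^m$.
\end{assumption}

Ballots and ideal budgets come from a \emph{ballot space} $D\supseteq K$. Our main interest is in feasible ballots, $D=K$. A \emph{rule} maps each profile in $D^n$ to an outcome in $K$, possibly at random.

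\begin{definition}[$\ell_1$ costs]
A voter with ideal budget $p$ has cost $\|x-p\|$ for the outcome $x$. A rule is \emph{welfare-maximizing} if, on every profile $(p^v)_v$, its outcome minimizes $\sum_v\|x-p^v\|$ over $K$ with probability one. It is \emph{strategy-proof} if no voter can ever lower her expected cost by submitting a ballot other than her ideal budget.
\end{definition}

Our condition on $K$ does not refer to voters. Let $[x,y]$ be the box of all $z$ such that each $z_j$ lies weakly between $x_j$ and $y_j$. Equivalently, $\|x-z\|+\|z-y\|=\|x-y\|$.

\begin{definition}[Equal repair property]\label{def:erp}
A budget $\mu$ is \emph{pairwise feasible} if for all projects $i,j$ some $y\in K$ has $y_i=\mu_i$ and $y_j=\mu_j$. The set of these budgets is $\hK$. A budget $x\in K$ is a \emph{minimal repair} of $\mu$ if $K\cap[x,\mu]=\{x\}$. We say that $K$ has the \emph{equal repair property} if, for each $\mu\in\hK$, all minimal repairs of $\mu$ are at the same distance from $\mu$.
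\end{definition}

A point of $K$ nearest to $\mu$ is always a minimal repair. So the property says that every minimal repair of a pairwise feasible budget is a nearest point.

\subsection{Our contributions}
All results are for the model of Section~\ref{subsec:model}, with ties broken as in Definition~\ref{def:kv}. Our main result is Theorem~\ref{thm:main}.

\begin{result}
Suppose that ballots must be feasible. If $K$ has the equal repair property, Knapsack Voting is strategy-proof and welfare-maximizing for every $n$. Otherwise, for all sufficiently large $n$, no deterministic or randomized rule has both properties.
\end{result}

The threshold on $n$ may depend on $K$. Some threshold is needed, since for two voters a dictatorship maximizes welfare. A capped simplex has the equal repair property, so we recover the fractional form of the theorem of Goel et al., with a different tie-breaking rule.

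We next ask what is gained by making voters obey the constraints. A \emph{root} is a vector $\pm e_i$ or $\pm e_i\pm e_j$ with $i\ne j$, where the $e_i$ are the unit vectors. Theorem~\ref{thm:free} gives the following.

\begin{result}
With unrestricted ballots, $D=\R^m$, strategy-proofness and welfare maximization are compatible for every $n$ if and only if every edge of $K$ is parallel to a root.
\end{result}

Feasible ballots allow much more. In Section~\ref{sec:apps} we apply the characterization to concrete systems, including these two.

\begin{result}
Suppose that ballots must be feasible. Knapsack Voting remains strategy-proof when a fixed total is combined with any inequalities $\alpha x_i-\beta x_j\le\gamma$ with $\alpha,\beta\ge0$. If instead the only constraints are nonnegativity and caps on given groups of projects, it is strategy-proof for all caps and all $n$ exactly when any two groups of at least three projects are nested or disjoint.
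\end{result}

\subsection{A discussion of the equal repair property}
Pairwise feasibility is what majority voting guarantees. Any two majorities intersect, so the coordinate-wise median of an odd number of feasible ballots satisfies every two-variable inequality that holds on $K$. It therefore lies in $\hK$, although it need not lie in $K$.

In Example~\ref{ex:caps}, the budget $(1,1,1,1,1)$ is pairwise feasible. Both $(1,1,0,1,1)$ and $(0,1,1,1,0)$ are minimal repairs, at distances $1$ and $2$, so the property fails. Once project $1$ is withdrawn, the district cap involves only two projects. A pairwise feasible budget already obeys it, and each minimal repair removes exactly the excess spending on parks.

\subsection{Related Work}
Strategy-proofness of the welfare-maximizing rule for a fixed total is due to Lindner, Nehring and Puppe~\citep{lindner} and to Goel et al.~\citep{goel}, who also treat revenues and deficits. Freeman et al.~\citep{freeman} place the rule in the family of moving phantom mechanisms. Later work studies other strategy-proof rules~\citep{deberg} and the conflict between efficiency and proportionality~\citep{brandt,cembrano}. These papers take the feasible region to be a simplex.

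The closest earlier result is by Goyal, Sarmasarkar and Goel~\citep{goyal}. They extend the strategy-proofness of Knapsack Voting to floors and caps on a \emph{laminar} family of groups, meaning that any two groups are nested or disjoint. They also show that the rule can be manipulated without laminarity. They use overlap utilities, which are equivalent to $\ell_1$ costs when the total is fixed, and their funding constraints bind only the outcome. In our terms, laminar constraints give polytopes whose edges are parallel to roots. We go beyond their work by treating all polytopes, by finding further positive cases when ballots are feasible, and by ruling out every welfare-maximizing rule in the negative cases.

For general single-peaked preferences, strategy-proof voting under constraints is studied by Barber\`a, Mass\'o and Neme~\citep{barbera} and by Nehring and Puppe~\citep{np}. Our special case $K=\hK$, where the coordinate-wise median is feasible, corresponds to the median spaces of~\citep{np}. Minimal repairs are a continuous counterpart of the Condorcet set of Nehring, Pivato and Puppe~\citep{npp}. The equal repair property is modeled on Edmonds' definition of a polymatroid~\citep{edmonds}, with the test vectors restricted to $\hK$. Polytopes with root edges are the bisubmodular polytopes. For these and their discrete analogues, related exchange and nearest-point properties are well known~\citep{bouchet,lovasz}.

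Two ingredients of our proofs are borrowed. Phantom voters go back to Moulin~\citep{moulin}. The accounting in Lemma~\ref{lem:sp}, where half of all movement is toward the voter, adapts the incentive proof of Freeman et al.~\citep{freeman}.

\section{Knapsack Voting: Imposing linear constraints}\label{sec:kv}
In this section we define the rule and prove the characterization for feasible ballots (Theorem~\ref{thm:main}). We then treat unrestricted ballots (Theorem~\ref{thm:free}).

Ties are broken by a population of phantom voters with feasible ballots. A probability measure $\nu$ on $K$ is a \emph{tie-breaking measure} if
\[
\Phi_\nu(x)=\int\|x-b\|\,d\nu(b)
\]
is strictly convex on $K$.

\begin{definition}[Knapsack Vote]\label{def:kv}
Fix a tie-breaking measure $\nu$.
\begin{itemize}
\item Each voter $v$ submits a ballot $p^v\in D$.
\item Among the minimizers of $\sum_v\|x-p^v\|$ over $K$, the outcome is the one with least $\Phi_\nu(x)$.
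\end{itemize}
\end{definition}

The rule is anonymous and welfare-maximizing. When the total is fixed, minimizing the distance is the same as maximizing the overlap $\sum_v\sum_j\min\{x_j,p^v_j\}$, which is the per-dollar score of~\citep{goel}.

One possible $\nu$ is the uniform measure on $K$, which respects every symmetry among the projects. For another, choose for each $j$ a segment joining a minimizer and a maximizer of $x_j$ on $K$, and average the uniform measures on these segments. Then $\Phi_\nu$ is separable and piecewise quadratic. For rational ballots and inequalities, the outcome can then be found in polynomial time by linear and convex quadratic programming~\citep{kozlov}.

\begin{theorem}\label{thm:main}
For a polytope $K$ and $\ell_1$ costs, the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ has the equal repair property.
\item[(ii)] For every $n$ and every tie-breaking measure, Knapsack Voting is strategy-proof on the ballot space $\hK$, and hence on the ballot space $K$.
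\item[(iii)] For infinitely many $n$, some possibly randomized rule on the ballot space $K$ is strategy-proof and welfare-maximizing.
\end{enumerate}
\end{theorem}

We will show that each statement is equivalent to a local condition, which we now introduce.

\subsection{Balanced ties}
Write $x(A)=\sum_{j\in A}x_j$, let $\one_A$ be the indicator vector of $A$, and identify $\R^S$ with the vectors that vanish outside $S$. For $x\in K$, put
\[
T(x)=\{z: x+\eps z\in K\text{ for some }\eps>0\},\quad L(x)=T(x)\cap-T(x),\quad T_S(x)=T(x)\cap\R^S .
\]
We use two standard facts about polytopes.
\begin{enumerate}
\item[(F1)] $T(x)$ is a polyhedral cone. If $x$ and $x'$ have the same minimal face, then $T(x)=T(x')$ and $x'-x\in L(x)$. If $z\in T(x)$, then $T(x+\eps z)=T(x)+\R z$ for small $\eps>0$.
\item[(F2)] (Hoffman's bound~\citep{hoffman}.) For a convex piecewise linear function $f$ on a polytope, there is $\gamma>0$ such that $f(y)\ge\min f+\gamma\dist(y,\arg\min f)$ throughout the polytope. Hence, if $g$ is $\Lambda$-Lipschitz and $R>\Lambda/\gamma$, every minimizer of $Rf+g$ minimizes $f$.
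\end{enumerate}

Call $K$ \emph{reduced} if no coordinate is constant on $K$ or an affine function of one other coordinate. Constant coordinates can be deleted. If $x_j=\alpha x_i+\beta$ on $K$, the same holds on $\hK$, and we can replace the two coordinates by the single coordinate $(1+|\alpha|)x_i$. These operations are affine isometries of $K$ and $\hK$ onto the new feasible and pairwise feasible sets. They preserve (i)--(iii), so it suffices to prove Theorem~\ref{thm:main} for reduced $K$. (If $K$ is a point there is nothing to prove.) For reduced $K$, no nontrivial equation $\alpha z_i+\beta z_j=0$ holds on all of $T(x)$.

\begin{definition}[Ties]\label{def:tie}
Let $x\in K$ and let $S$ be a set of projects. A vector $u\in\R^S$ is \emph{consistent at $x$} if
\[
\sgn(\alpha)\,u_i+\sgn(\beta)\,u_j<0
\]
whenever $i,j\in S$ are distinct, $\alpha\beta\neq0$, and $\alpha z_i+\beta z_j\le0$ for all $z\in T(x)$.

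A \emph{tie} is a triple $(x,r,u)$ in which $r\in L(x)$ is nonzero with support $S$, the vector $u\in\R^S$ is consistent at $x$, and $\ip{u}{z}\le0$ for all $z\in T_S(x)$. The vector $r$ is \emph{$u$-balanced}, and the tie is \emph{balanced}, if
\begin{equation}\label{eq:balanced}
\sum_{j:\,|u_j|=c}\sgn(u_j)\,r_j=0\qquad\text{for every }c>0 .
\end{equation}
\end{definition}

One should think of $u_j$ as the margin by which the voters want project $j$ to grow. In a tie, $\ip{u}{r}=0$, so moving along $r$ does not change welfare. In a balanced tie, this cancellation occurs separately at each size of margin. The $u$-balanced vectors in $\R^S$ form a linear space, spanned by the roots in $\R^S$ that are orthogonal to $u$.

\subsection{Strategy-proofness under the $\ell_1$ cost model}

\begin{lemma}\label{lem:sp}
If $K$ is reduced and every tie is balanced, then Knapsack Voting is strategy-proof on the ballot space $\hK$, for every $n$ and every tie-breaking measure.
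\end{lemma}

\begin{proof}
Assume first that $\nu$ is \emph{regular}: it has a density on the affine hull of $K$, and its support is $K$. For each nonconstant coordinate $j$, the function $\phi_j(a)=\int\sgn(b_j-a)\,d\nu(b)$ is then continuous, and strictly decreasing on the range of that coordinate.

Consider a voter with ideal budget $p$ who could report $q$, and let $p^v$ be the other ballots. Fix $\eps>0$. For $s\in[0,1]$, let $x(s)$ be the unique minimizer on $K$ of
\[
F_s(x)=\sum_v\|x-p^v\|+(1-s)\|x-q\|+s\|x-p\|+\eps\,\Phi_\nu(x).
\]
Both $x(s)$ and $g(s)=\|x(s)-p\|$ are continuous. We will show that $g(1)\le g(0)$.

Partition $K$ into finitely many \emph{cells}. Two points share a cell if they have the same minimal face and the same signs $\sgn(b_j-x_j)$, for all $j$ and all ballots $b$, including $p$ and $q$. Suppose that $s<s'$ and that $x=x(s)$ and $x'=x(s')$ are distinct points of one cell. Let $r=x'-x\in L(x)$ have support $S$. For $j\in S$ none of the signs above is zero. Define $u\in\R^S$ by
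\[
u_j=\sum_v\sgn(p^v_j-x_j)+(1-s)\sgn(q_j-x_j)+s\sgn(p_j-x_j)+\eps\phi_j(x_j),
\]
and define $u'$ likewise from $s'$ and $x'$. The derivative of $F_s$ at $x$ along $z\in\R^S$ is $-\ip{u}{z}$, and similarly for $u'$. By optimality, $u$ and $u'$ are nonpositive on $T_S(x)=T_S(x')$.

\emph{Consistency.} Suppose $\alpha z_i+\beta z_j\le0$ on $T(x)$, as in Definition~\ref{def:tie}. Every $b\in\hK$ then satisfies $\alpha(b_i-x_i)+\beta(b_j-x_j)\le0$. For each ballot, and for $\nu$-almost every $b$, both terms are nonzero. Thus
\[
\sgn(\alpha)\sgn(b_i-x_i)+\sgn(\beta)\sgn(b_j-x_j)\le0,
\]
with strict inequality when both terms are negative. This happens on a set of positive $\nu$-measure. Indeed, $K$ is reduced, so some $z\in T(x)$ has $\alpha z_i+\beta z_j<0$. Also $\alpha r_i=-\beta r_j\ne0$, so after adding a multiple of $r$ we have $\alpha z_i=\beta z_j<0$. For small $\eta>0$, all points of $K$ near $x+\eta z$ then make both terms negative. Hence $u$ is consistent at $x$. The same holds for $u'$, since $T(x')=T(x)$.

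\emph{Accounting.} Let $\delta=u'-u$ and $w=u+\theta\delta$. For every $\theta\in[0,1]$, the triple $(x,r,w)$ is a tie, so $r$ is $w$-balanced. By avoiding finitely many values of $\theta$, we can arrange that $w_j=0$ implies $\delta_j=0$, and that $w_i=\pm w_j$ implies $\delta_i=\pm\delta_j$ with the same sign. We have
\[
\delta_j=(s'-s)\bigl(\sgn(p_j-x_j)-\sgn(q_j-x_j)\bigr)+\eps\bigl(\phi_j(x'_j)-\phi_j(x_j)\bigr).
\]
The last term is nonzero, and its sign is opposite to that of $r_j$. Call $j\in S$ \emph{good} if $\delta_jr_j\ge0$. For good $j$, the first term must have the sign of $r_j$, so $\sgn(p_j-x_j)=\sgn(r_j)$. As $x$ and $x'$ share a cell, this gives $|x'_j-p_j|=|x_j-p_j|-|r_j|$.

Group the indices in $S$ by the value of $|w_j|$. All indices with $w_j=0$ are good. In any other group, $\sgn(w_j)\delta_j$ is a constant $d$, so $\delta_jr_j=d\sgn(w_j)r_j$. By~\eqref{eq:balanced}, the good indices carry at least half of that group's sum $\sum|r_j|$. Each remaining index raises the voter's cost by at most $|r_j|$. Therefore $g(s')\le g(s)$.

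\emph{Conclusion.} We have covered $[0,1]$ by finitely many sets on each of which $g$ is nonincreasing. By continuity, $g$ is also nonincreasing on their closures. Let $s^*$ be the largest $s$ with $g(s)\le g(0)$. If $s^*<1$, one of the closures contains both $s^*$ and a larger point, a contradiction. So $g(1)\le g(0)$.

As $\eps\to0$, the points $x(1)$ and $x(0)$ converge to the outcomes of Knapsack Voting under the reports $p$ and $q$. Indeed, any limit point minimizes the total distance, and its value of $\Phi_\nu$ is at most that of the outcome. This proves the lemma for regular $\nu$.

For general $\nu$, draw $b$ from $\nu$ and, independently, $b'$ uniformly from $K$. Let $\nu_\eta$ be the law of a point that equals $(1-\eta)b+\eta b'$ with probability $1-\eta$, and $b'$ otherwise. This measure is regular, and $\Phi_{\nu_\eta}\to\Phi_\nu$ uniformly as $\eta\to0$. Since $\Phi_\nu$ is strictly convex, the outcomes converge on each profile, and strategy-proofness passes to the limit.
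\end{proof}

\subsection{Equal repairs and balanced ties}\label{subsec:critical}

\begin{lemma}\label{lem:repair}
If Knapsack Voting is strategy-proof on a ballot space $D$ for every $n$, then each minimal repair of each $\mu\in D$ is a point of $K$ nearest to $\mu$.
\end{lemma}

\begin{proof}
Let $x$ be a minimal repair of $\mu$ and let $y\in K$. The function $z\mapsto\|z-x\|+\|z-\mu\|$ has $x$ as its only minimizer on $K$. By (F2), for large $k$, a profile of $k$ ballots $x$ and $k+1$ ballots $\mu$ has outcome $x$. Change the ballots $\mu$ to $y$, one at a time. No change brings the outcome closer to $\mu$, and the final outcome is $y$. So $\|x-\mu\|\le\|y-\mu\|$.
\end{proof}

The remaining implications rest on a smallest counterexample. Suppose that $K$ is reduced and has an unbalanced tie. Call such a tie $(x,r,u)$ \emph{critical} if $|S|$ is as small as possible and, subject to this, $\dim L(x)$ is as large as possible. Reflecting a coordinate preserves all the notions above, so we take $r_j>0$ for $j\in S$. The vector $r$ is not a multiple of a root, because a root orthogonal to $u$ is $u$-balanced. In particular $|S|\ge2$.

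For $j\in S$ let $t_j(z)=z_j/r_j$. For distinct $i,j\in S$, write $i\succ j$ if $t_i\ge t_j$ on $T(x)$. Every inequality in Definition~\ref{def:tie} is tight at $r$, and so is of this form. Hence $w\in\R^S$ is consistent at $x$ exactly when $i\succ j$ implies $w_i>w_j$. Define
\begin{equation}\label{eq:cones}
\begin{aligned}
H&=\{w\in\R^S:\ip{w}{r}=0\},\\
N&=\{w\in H:\ip{w}{z}\le0\text{ for all }z\in T_S(x)\},\\
N^\circ&=\{w\in H:\ip{w}{z}<0\text{ for all }z\in T_S(x)\setminus\R r\}.
\end{aligned}
\end{equation}
Then $N^\circ$ is the interior of the polyhedral cone $N$ relative to $H$. Let $M$ be the set of consistent vectors in $H$. It is convex, and open in $H$.

\begin{lemma}\label{lem:boundary}
At a critical tie, let $w\in M\cap N$ and $z\in T_S(x)\setminus\R r$ satisfy $\ip{w}{z}=0$. Then both $r$ and $z$ are $w$-balanced. In particular, $u\in N^\circ$.
\end{lemma}

\begin{proof}
Let $x'=x+\eps z$ for small $\eps>0$. By (F1), $L(x')$ contains $r$ and $z$, and $w$ is consistent at $x'$ and nonpositive on $T_S(x')$. For $j\in S$, the vector $z-t_j(z)r$ is nonzero and supported in $S\setminus\{j\}$. Together with $x'$ and the restriction of $w$ to its support, it forms a tie. By minimality it is $w$-balanced. The values $t_j(z)$ are not all equal, so the span of these vectors contains $r$ and $z$. The last claim follows because $r$ is not $u$-balanced.
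\end{proof}

\begin{lemma}\label{lem:erp}
If $K$ is reduced and has the equal repair property, then every tie is balanced.
\end{lemma}

\begin{proof}
Otherwise take a critical tie. The set $M\cap N^\circ$ is nonempty and open in $H$, and no root in $\R^S$ is orthogonal to all of $H$. So we can choose $w\in M\cap N^\circ$ such that the numbers $|w_j|$, $j\in S$, are distinct and nonzero. Let $\sigma\in\R^S$ be the vector of signs of $w$.

We first arrange that $\ip{\sigma}{r}\ne0$. Suppose instead that $\sigma\in H$. Let $|w_k|$ be the smallest absolute value, and consider $w-c\sigma$ as $c$ runs from $0$ to slightly beyond $|w_k|$. The order of the entries does not change, so this segment lies in $M$. The largest absolute value is always attained at a single index, so $r$ is never balanced along it. By Lemma~\ref{lem:boundary}, the segment misses $N\setminus N^\circ$, and therefore it stays in $N^\circ$. At its end exactly one sign has changed. Replacing $w$ by this endpoint gives $\ip{\sigma}{r}\ne0$.

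For small $\eps>0$, let
\[
\mu=x+\eps\sum_{j\in S}\sigma_jr_je_j .
\]
We check that $\mu$ is pairwise feasible. On a pair of projects it agrees with $x+\eps r$ or $x-\eps r$, unless the pair is $i,j\in S$ with $w_i>0>w_j$. In that case $j\not\succ i$, so some $z\in T(x)$ has $t_i(z)>t_j(z)$. By scaling $z$ and adding a multiple of $r$, we get $t_i(z)=1$ and $t_j(z)=-1$. Then $\mu$ agrees with $x+\eps z\in K$ on the pair.

Any $y\in K\cap[x,\mu]$ other than $x$ would give $y-x\in T_S(x)$ and $\ip{w}{y-x}>0$. So $x$ is a minimal repair of $\mu$. But for small $|\tau|$, the point $x+\tau r$ is feasible and
\[
\|x+\tau r-\mu\|=\|x-\mu\|-\tau\ip{\sigma}{r}.
\]
Thus $x$ is not a nearest point, contrary to the equal repair property.
\end{proof}

\subsection{Manipulation at an unbalanced tie}\label{subsec:manip}
We now build an election in which the outcome is confined to a segment, and some voter gains by exaggerating a mild preference between its ends.

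Let $K$ be any polytope and $D\supseteq K$ any ballot space. Let $x\in K$, and let $r\in L(x)$ be nonnegative and nonzero, with support $S$. Define $H$ and $N^\circ$ by~\eqref{eq:cones}. Call $A\subseteq S$ \emph{available} if some ballot $p^A\in D$ has $p^A_j>x_j$ for $j\in A$ and $p^A_j<x_j$ for $j\in S\setminus A$. The \emph{share} of $A$ is $\rho(A)=r(A)/r(S)$. Let $C$ be the convex cone generated by $\pm\one_S$ and the vectors $\one_A$ of the available sets.

\begin{lemma}\label{lem:manip}
Suppose that
\begin{enumerate}
\item[(a)] $C$ meets $N^\circ$, and
\item[(b)] there are available sets with $0<\rho(A^-)<\frac12<\rho(A^+)<1$.
\end{enumerate}
Then for all sufficiently large $n$, no rule on $D^n$ is strategy-proof and welfare-maximizing.
\end{lemma}

\begin{proof}
Fix a ballot $p^A$ for each available $A\ne\emptyset,S$. Take $\eps>0$ so small that $x^\pm=x\pm\eps r$ are feasible and $|p^A_j-x_j|\ge\eps r_j$ for all these $A$ and all $j\in S$. Put $p^S=x^+$ and $p^\emptyset=x^-$. Let $X=[x^-,x^+]$, and let $E\subseteq X$ be the segment from $x^-$ to $x^+$. With $h^A=\one_A-\rho(A)\one_S\in H$, we have
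\begin{equation}\label{eq:linear}
\|y-p^A\|=\text{const}-2\ip{h^A}{y}-(2\rho(A)-1)\,y(S)\qquad\text{for }y\in X .
\end{equation}
By (a), a nonnegative combination of the $h^A$ lies in $N^\circ$. This set is open in $H$ and closed under positive scaling. So there are positive integers $k_A$, one for each available $A\ne\emptyset,S$, with $w=\sum_Ak_Ah^A\in N^\circ$.

\emph{The profile.} For a positive integer $\lambda$, take $\lambda k_A$ ballots $p^A$ for each such $A$. Add $l$ further ballots $p^{A^-}$, and complete the profile with $n^+$ ballots $x^+$ and $n^-$ ballots $x^-$. If voter $v$ has ballot $p^{A_v}$, put
\[
\theta=\sum_v\rho(A_v)-\frac n2 .
\]
For given $\lambda$ and $n$, the fractional part of $\theta$ depends only on $l$. We can choose $0\le l\le\lceil1/\rho(A^-)\rceil$ so that this fractional part is less than $\rho(A^-)$. We then choose $n^+$ so that
\[
0\le\theta<\rho(A^-).
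\]
For fixed $\lambda$, both $n^+$ and $n^-$ are $n/2+O(1)$, so they are positive for large $n$.

\emph{The outcome lies on $E$.} We show this for the profile above, and also after any one ballot is changed to $x^+$ or $x^-$. By~\eqref{eq:linear}, the total cost on $X$ is $-2\lambda\ip{w}{y}$ plus an affine function whose slope is bounded independently of $\lambda$ and $n$. Since $w\in N^\circ$, the maximizers of $\ip{w}{y}$ on $K\cap X$ are exactly the points of $E$. By (F2), we can fix $\lambda$ so that all minimizers of the total cost on $K\cap X$ lie on $E$.

Next, pair ballots $x^+$ with ballots $x^-$. Each pair contributes a constant plus $2\dist(y,X)$. The number of pairs grows with $n$, while the number of other ballots stays bounded. By (F2) again, for large $n$ all minimizers on $K$ lie in $X$, and hence on $E$.

\emph{The manipulation.} At the point $x+\tau r$ of $E$, the total cost is a constant minus $2\theta\tau r(S)$. A voter at $p^A$ has cost a constant minus $(2\rho(A)-1)\tau r(S)$. Thus $x^-$ is the unique best point of $E$ for a voter at $p^{A^-}$, and $x^+$ is the unique best point for a voter at $p^{A^+}$.

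If a voter at $p^{A^-}$ reports $x^-$, then $\theta$ becomes negative and every welfare-maximizing rule returns $x^-$. A rule that is also strategy-proof must therefore return $x^-$ on the original profile with probability one. But if a voter at $p^{A^+}$ reports $x^+$, then $\theta$ becomes positive and the outcome is $x^+$. She gains, a contradiction.
\end{proof}

It remains to check that feasible ballots are varied enough for this construction.

\begin{lemma}\label{lem:supply}
At a critical tie of a reduced polytope, conditions (a) and (b) hold with $D=K$.
\end{lemma}

The proof is a closer study of critical ties, and is given in Appendix~\ref{app:supply}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $K$ is reduced. By Lemma~\ref{lem:erp}, (i) implies that all ties are balanced. By Lemmas~\ref{lem:manip} and~\ref{lem:supply}, so does (iii). If all ties are balanced, Lemma~\ref{lem:sp} gives (ii). Finally, (ii) implies (iii) directly, and it implies (i) by Lemma~\ref{lem:repair}.
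\end{proof}

\subsection{An extension to unrestricted ballots}
An organizer may prefer to impose constraints on the outcome alone. The same tools settle the case in which ballots are unrestricted.

\begin{theorem}\label{thm:free}
Let $K$ be a polytope, let costs be $\ell_1$, and let $D=\R^m$. If every edge of $K$ is parallel to a root, Knapsack Voting is strategy-proof for every $n$ and every tie-breaking measure. Otherwise, for all sufficiently large $n$, no rule is strategy-proof and welfare-maximizing.
\end{theorem}

\begin{proof}
Suppose that all edges are parallel to roots. Each cone $T(x)$ is generated by edge directions, and hence by roots. Let $r\in L(x)$ have support $S$. Write $r=\sum_ac_aa$ over the roots $a\in T(x)$, with $c_a\ge0$ and $\sum_ac_a\|a\|$ as small as possible. If two roots in use had opposite signs in some coordinate, their sum would be zero or a positive multiple of a root in $T(x)$, and we could lower $\sum_ac_a\|a\|$. So there is no cancellation, and all roots in use lie in $T_S(x)$.

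If $u$ is nonpositive on $T_S(x)$, then $\ip{u}{r}=0$, so each of these roots is orthogonal to $u$. Hence $r$ is $u$-balanced, whether or not $u$ is consistent. The proof of Lemma~\ref{lem:sp} used reducedness and the restriction on ballots only to establish consistency. It therefore applies here.

Conversely, let $x$ be in the relative interior of an edge whose direction $r$ is not a multiple of a root. Reflect coordinates so that $r\ge0$. Since $L(x)=\R r$, the set $N^\circ$ is nonempty. All subsets of $S$ are available, so $C=\R^S$. The index of a smallest entry of $r$ on $S$ has share below $\frac12$, and its complement has share above $\frac12$. Now apply Lemma~\ref{lem:manip}.
\end{proof}

\section{Which constraints can go on the ballot}\label{sec:apps}
By Theorem~\ref{thm:main}, it suffices to test the equal repair property. We begin with a polytope $Q$ given by floors and caps on a laminar family, which may include singletons. The direction space of a face is defined by equations $z(A)=0$ over a laminar family. Subtracting from each equation those of its maximal proper subsets gives equations with disjoint supports. So this space is spanned by roots, and all edges of $Q$ are parallel to roots. By Theorem~\ref{thm:free} and Lemma~\ref{lem:repair},
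\begin{equation}\label{eq:laminar}
\text{every minimal repair in $Q$ of any budget is a nearest point of $Q$.}
\end{equation}
This covers a fixed total and, after reflecting the revenue coordinates, a balanced budget. We now add constraints that need not have root edges.

\subsection{Precedence and ratio constraints}
Call an inequality $\alpha x_i-\beta x_j\le\gamma$ with $\alpha,\beta\ge0$ a \emph{link}. Examples are bounds on one project, the ratio constraint $x_j\ge x_i/5$, and the precedence constraint $x_i/c_i\le x_j/c_j$, where $c_i$ and $c_j$ are the full costs.

\begin{corollary}\label{cor:links}
Partition the projects into departments. Suppose that the polytope $K$ is defined by links within departments, together with floors and caps on a laminar family of unions of departments. Then $K$ has the equal repair property.
\end{corollary}

\begin{proof}
Write $\bar y$ for the vector of department totals of $y$. Let $Q$ be the polytope of totals defined by the floors and caps, together with a lower and an upper bound on each total that hold on $K$. Let $x$ be a minimal repair of $\mu\in\hK$. Both $x$ and $\mu$ satisfy the links, and so do their coordinate-wise minimum $x\wedge\mu$ and maximum $x\vee\mu$.

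Suppose that $x-\mu$ takes both signs in some department. Within that department, an interior point of the segment from $x\wedge\mu$ to $x\vee\mu$ has the same total as $x$. Substituting it gives a second point of $K\cap[x,\mu]$, which is impossible. Therefore $\|x-\mu\|=\|\bar x-\bar\mu\|$.

Each point of $Q\cap[\bar x,\bar\mu]$ is the vector of totals of a point of $K\cap[x,\mu]$: interpolate between $x$ and $\mu$ separately in each department. So $\bar x$ is a minimal repair of $\bar\mu$ in $Q$. By~\eqref{eq:laminar}, every $y\in K$ satisfies
\[
\|y-\mu\|\ge\|\bar y-\bar\mu\|\ge\|\bar x-\bar\mu\|=\|x-\mu\|.\qedhere
\]
\end{proof}

With one department, this allows a fixed total and arbitrary links. It matters that ballots obey the links. The polytope $\{x\ge0:\ x_1+x_2+x_3=1,\ x_2\le2x_1\}$ satisfies Corollary~\ref{cor:links}, but it has an edge in direction $(1,2,-3)$. With unrestricted ballots, it falls on the negative side of Theorem~\ref{thm:free}.

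\subsection{Overlapping caps}

\begin{corollary}\label{cor:caps}
Let $\mathcal F$ be a family of groups covering all projects. The polytope $K=\{x\ge0: x(A)\le b_A\text{ for }A\in\mathcal F\}$ has the equal repair property for every choice of positive caps if and only if the groups of size at least three form a laminar family.
\end{corollary}

\begin{proof}
Suppose that these groups are laminar. Define $Q\supseteq K$ by their caps and the bounds $0\le x_j\le\max_Ab_A$. A budget $\mu\in\hK$ is nonnegative and obeys all the other caps, so $K\cap[0,\mu]=Q\cap[0,\mu]$. A minimal repair $x$ of $\mu$ in $K$ satisfies $x\le\mu$, because $x\wedge\mu$ is feasible. Hence $x$ is also a minimal repair in $Q$. By~\eqref{eq:laminar} it is nearest in $Q$, and so in $K$.

Now suppose that groups $A,B$ of size at least three are neither nested nor disjoint. Let $b_A=|A|-1$ and $b_B=|B|-1$, and set all other caps to $m$. Then $\mu=\one_{A\cup B}$ is pairwise feasible. For $i\in A\setminus B$, $j\in A\cap B$ and $k\in B\setminus A$, the budgets $\mu-e_j$ and $\mu-e_i-e_k$ are minimal repairs at different distances.
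\end{proof}

This completes the analysis of Example~\ref{ex:caps}.

\subsection{Constraints with unequal coefficients}
Links can have arbitrary ratios. Constraints on more projects are far more restricted.

\begin{corollary}\label{cor:facets}
Let $K$ be full-dimensional with the equal repair property. If a facet inequality of $K$ has at least three nonzero coefficients, then they all have the same absolute value.
\end{corollary}

\begin{proof}
A full-dimensional polytope is reduced. Let $x$ be in the relative interior of the facet, and let $a$ be its outer normal. Then $T(x)$ is a half-space on which no nontrivial two-variable inequality holds. For distinct $i,j$ with $a_ia_j\ne0$, the triple $(x,\ a_je_i-a_ie_j,\ a_ie_i+a_je_j)$ is therefore a tie. By Lemma~\ref{lem:erp} it is balanced, so $|a_i|=|a_j|$.
\end{proof}

For instance, suppose that $m\ge3$ projects use a resource at positive rates $a_j$ per dollar. The polytope $\{x\ge0:\sum_ja_jx_j\le1\}$ has the equal repair property only when all the rates are equal.

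\section{Conclusions and open questions}
For divisible projects, $\ell_1$ costs and feasible ballots, the equal repair property describes exactly the polytopes on which welfare can be maximized in a strategy-proof way for every number of voters. On each of them, Knapsack Voting does so. Comparing Theorems~\ref{thm:main} and~\ref{thm:free} also gives a formal reason for asking voters to obey the constraints: doing so strictly enlarges this class of polytopes.

Our impossibility results use a number of voters that depends on $K$, and we do not know whether an absolute constant suffices. Our proofs also rely on polyhedral geometry, so they leave open general convex sets and indivisible projects. Finally, when the equal repair property fails, it would be useful to know how much welfare a strategy-proof rule must give up.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{subsection}{0}

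\subsection{Proof of Lemma~\ref{lem:supply}}\label{app:supply}
Let $(x,r,u)$ be a critical tie, with the notation of Sections~\ref{subsec:critical} and~\ref{subsec:manip}. Abbreviate $T=T(x)$, $L=L(x)$ and $T_S=T_S(x)$. Partition $S$ into \emph{blocks}, putting $i$ and $j$ together when $t_i=t_j$ on $L$. Steps 1--3 show that there are at least two blocks, each of size at most three. Steps 4 and 5 use the blocks to find the required ballots.

\paragraph{Step 1: $T=L+T_S$.}
Let $y\in T$. Maximize $\ip{u}{z}$ over those $z\in T$ that agree with $y$ outside $S$. This linear program is feasible. It is bounded because $u$ is nonpositive on its recession cone $T_S$. Let $z$ be optimal, and let $x'=x+\eps z$ for small $\eps>0$.

By (F1), $T(x')=T+\R z$. So $r\in L(x')$, and $u$ is consistent at $x'$. If $d\in T_S(x')$, then $z+\eta d$ is feasible for the program for small $\eta>0$, so $\ip{u}{d}\le0$. Thus $(x',r,u)$ is an unbalanced tie. Since $L(x')\supseteq L+\R z$, the maximality of $\dim L$ gives $z\in L$. Then $y-z\in T_S$, as required.

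\paragraph{Step 2: the facets of $N$.}
Every facet of $N$ has the form $N\cap z^\perp$ for some $z\in T_S\setminus\R r$. It spans the orthogonal complement in $\R^S$ of the plane $W=\operatorname{span}(r,z)$. We claim that \emph{if the facet meets $M$, then $W$ is spanned by two roots}.

Since $M$ is open, we can choose $w\in M$ on the facet so that the only roots in $\R^S$ orthogonal to $w$ are those in $W$. Every $w$-balanced vector then lies in $W$. By Lemma~\ref{lem:boundary}, every vector of $W$ is $w$-balanced. So $W$ is the span of the roots orthogonal to $w$, which proves the claim. The supports of the two roots cover $S$, so $|S|\le4$.

Such a facet exists whenever $T_S\ne\R r$. To see this, take $z\in T_S\setminus\R r$, and let $\bar t$ be the average of the $t_j(z)$ with weights $r_j$. Define $d\in H$ by $d_j=t_j(z)-\bar t$. Then $u+cd\in M$ for all $c\ge0$. Since $\ip{d}{z}=\sum_jr_jd_j^2>0$, this ray leaves $N$, and so it meets a facet.

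\paragraph{Step 3: there are at least two blocks, each of size at most three.}
If $T_S=\R r$, then $T=L$ by Step 1. As $K$ is reduced, all blocks are singletons, and we are done. Otherwise Step 2 gives $|S|\le4$, and it suffices to show that there is more than one block.

Suppose that there is only one. By Step 1,
\begin{equation}\label{eq:order}
i\succ j\quad\text{if and only if}\quad t_i\ge t_j\text{ on }T_S .
\end{equation}
If $N$ has just one facet, then $T_S=\R r+\R_{\ge0}z$ for some $z$. By~\eqref{eq:order}, any two indices are then comparable under $\succ$.

Take a facet that meets $M$, with $W$ and $w$ as in Step 2, and label $S$ as $\{1,\dots,|S|\}$. There are four cases.

\emph{Case 1: $|S|=2$.} Here $H$ is a line and $N$ is a half-line, whose only facet is $\{0\}$. The two indices are comparable, so $w=0$ is not consistent, a contradiction.

\emph{Case 2: $|S|=3$, and the two roots have disjoint supports.} Since $r$ is positive on $S$, we may take the roots to be $e_1+e_2$ and $e_3$. Then $r_1=r_2$ and $w=(\alpha,-\alpha,0)$. By the choice of $w$ we have $\alpha\ne0$, say $\alpha>0$. Now $w\in N$ says that $t_1\le t_2$ on $T_S$. So $2\succ1$, contrary to $w_1>w_2$.

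\emph{Case 3: $|S|=4$.} We may take the roots to be $e_1+e_2$ and $e_3+e_4$. By the choice of $w$, we may label the indices so that $w=(\alpha,-\alpha,\beta,-\beta)$ with $\alpha>\beta>0$. Let $w^c=(\alpha,-\alpha,c,-c)$. For $0<c\le\beta$ its entries are ordered like those of $w$, so $w^c\in M$. Let $c^*$ be the least $c\in[0,\beta]$ with $w^c\in N$.

Suppose $c^*>0$. One of the finitely many generators $z'$ of $T_S$ then has $\ip{w^{c^*}}{z'}=0$ and $\ip{w^c}{z'}>0$ for $c<c^*$. By Lemma~\ref{lem:boundary}, $z'$ is $w^{c^*}$-balanced, so $z'_1=z'_2$ and $z'_3=z'_4$. But then $z'$ is orthogonal to every $w^c$, a contradiction. Hence $(\alpha,-\alpha,0,0)\in N$. As in Case 2, this gives $2\succ1$, contrary to $w_1>w_2$.

\emph{Case 4: $|S|=3$, and the supports overlap.} The complement of $W$ is spanned by a vector with entries $\pm1$. It is orthogonal to $r$, so after relabeling, $w$ is a nonzero multiple of $(1,-1,-1)$ and $r_1=r_2+r_3$. Say the multiple is positive; for the other sign, reverse the inequalities below. Since $w\in N$,
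\[
r_2(t_1-t_2)+r_3(t_1-t_3)\le0\qquad\text{on }T_S .
\]
The consistency of $w$ permits only the relations $1\succ2$ and $1\succ3$. By this inequality and~\eqref{eq:order}, the first would imply $3\succ1$ and the second would imply $2\succ1$. So no two indices are comparable, and $M=H$.

Every facet of $N$ therefore meets $M$. Case 2 is impossible, so each facet falls under Case 4. Only $r_1$ can be the sum of the other two entries of $r$, so each facet spans the line $\R(1,-1,-1)$. Thus $N$ has just one facet, and any two indices are comparable. This contradiction completes Step 3.

\paragraph{Step 4: condition (a).}
Let $A$ be a nonempty proper subset of a set $G\subseteq S$. Say that $A$ \emph{leads in $G$} if some $z\in T$ has $t_i(z)>t_j(z)$ for all $i\in A$ and $j\in G\setminus A$. A set that leads in $S$ is available: add a multiple of $r$ to $z$ so that it is positive on $A$ and negative on $S\setminus A$, and take the ballot $x+\eps z$.

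Choose $\ell\in L$ for which the values $t_j(\ell)$ differ between blocks. List the blocks as $G_1,\dots,G_k$ in decreasing order of these values. For $1\le h<k$, the vectors $\pm\ell$ show that $G_1\cup\dots\cup G_h$ and its complement are available. Hence $C$ contains $\pm\one_G$ for every block $G$. If $A$ leads in $G_h$ by means of $z$, then the vectors $\pm\ell+\eta z$, for small $\eta>0$, show that
\begin{equation}\label{eq:lift}
G_1\cup\dots\cup G_{h-1}\cup A\quad\text{and}\quad A\cup G_{h+1}\cup\dots\cup G_k\quad\text{are available.}
\end{equation}
In particular, $\one_A\in C$.

We show that $u\in C$. This gives (a), since $u\in N^\circ$. On a block $G$, the vector $u$ is a multiple of $\one_G$ plus a nonnegative combination of the indicators of its nonempty proper level sets $A=\{j\in G:u_j>c\}$. So it suffices to show that $\one_A\in C$ for each such $A$. For $i\in A$ and $j\in G\setminus A$, consistency gives $j\not\succ i$, so some $z\in T$ has $t_i(z)>t_j(z)$. If $|G|=2$, this says that $A$ leads in $G$. It remains to treat a block $G=\{i,j,j'\}$ in which $A$ does not lead.
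\begin{itemize}
\item Let $A=\{i\}$. A vector of $T$ with $t_i>t_j$ must have $t_{j'}\ge t_i$, so $\{i,j'\}$ leads in $G$. Likewise $\{i,j\}$ leads. Thus $\one_A=\one_{\{i,j\}}+\one_{\{i,j'\}}-\one_G\in C$.
\item Let $A=\{j,j'\}$. A vector of $T$ with $t_j>t_i$ must have $t_i\ge t_{j'}$, so $\{j\}$ leads in $G$. Likewise $\{j'\}$ leads. Thus $\one_A=\one_{\{j\}}+\one_{\{j'\}}\in C$.
\end{itemize}

\paragraph{Step 5: condition (b).}
By Step 3, $k\ge2$. If some union $G_1\cup\dots\cup G_h$ with $1\le h<k$ has a share other than $\frac12$, then this union and its complement give (b). Otherwise $k=2$ and $\rho(G_1)=\rho(G_2)=\frac12$. Since $r$ is not a multiple of a root, some block $G$ has at least two elements. As $K$ is reduced, there is $z\in T$ for which $t_j(z)$ is not constant on $G$. The set $A$ of indices in $G$ where it is largest leads in $G$. By~\eqref{eq:lift}, both $A$ and $A\cup(S\setminus G)$ are available. Their shares are $\rho(A)\in(0,\frac12)$ and $\rho(A)+\frac12\in(\frac12,1)$, which proves (b). \qed

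\end{document}
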